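# Steady States of Gradient Scheduling on Time-Varying Rate Regions: A Threshold at Proportional Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of gradient scheduling assumes that the channel averages out within the window over which throughputs are measured. We drop this assumption and let bounded convex rate regions vary arbitrarily in time. The utility $u$ is smooth, increasing and strictly concave, and single-user rates have a positive floor if $u'(0+)=\infty$. We show that, in the limit of short slots, the scheduler forgets its initial state on every channel and for every number of users if and only if $u'(w)$ is convex and $wu'(w)$ is concave. The same condition is necessary and sufficient for a longer window never to lower the long-run utility. Under it, every stationary ergodic channel has a unique steady state, whose mean utility is nondecreasing in the speed of the channel. For $\alpha$-fair utilities the condition is $\alpha\le 1$. Forgetting is exponential for $\alpha<1$ and has worst-case order $1/t$ for proportional fairness. For every $\alpha>1$ there are periodic channels on which symmetric users receive arbitrarily unequal throughputs forever, and predicting a user's throughput is PSPACE-hard.

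## 1 Introduction

A gradient scheduler keeps an exponentially weighted average of each user's throughput, and weights the user's current rate by the marginal utility of that average. The averaging window is kept finite so that the scheduler can respond to shadowing and mobility. The usual analysis, however, lets the window grow while the law of the channel stays fixed, and in that limit there is nothing left to respond to. When the channel varies on the scale of the window, two basic questions arise. Does the channel still determine the throughputs? And is it true, as the design principle of opportunistic beamforming [6] suggests, that faster variation relative to the window always helps?

In [1] Agrawal and Subramanian formulated the algorithm for general rate regions, including those in which several users are served at once. They showed that its limiting differential equation converges to the utility maximizer over an averaged region that depends on the feedback. Kushner and Whiting [2] proved convergence for proportional fair sharing by a monotonicity argument, and Stolyar [3] treated general switches. Neely [4] gave finite-time bounds for i.i.d. channels, including the time needed to adapt after a change of distribution. For arbitrary channels, [5] compares a queue-based policy with lookahead over short frames. The recent papers [9, 10] bound the welfare of related allocation rules under nonstationary or adversarial inputs, with averages taken over the whole horizon. In [7] performance is bounded by the limits of very slow and very fast mobility, and is shown to be monotone in the speed for a class of fading processes. That work concerns a processor-sharing model of flows and does not model the scheduler's averages. To our knowledge neither question has been answered for the gradient algorithm itself.

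We show that one condition on the utility settles both. Throughout, the utilities are smooth and the regions are bounded and convex, with a floor on single-user rates when the marginal utility is unbounded. First, we prove that if $u'$ is convex and $wu'(w)$ is concave, then on every channel path the scheduler forgets its initial state and a longer window gives at least as much long-run utility. These statements are exact in continuous time, and hold with explicit errors for the slotted algorithm and for slightly inaccurate feedback. Next, we construct the steady state on stationary ergodic channels and show that its utility moves monotonically from the quasi-static value to the optimum of [1]. We then prove that for every other utility both properties fail on some periodic channel with sufficiently many users. Finally, we describe the transition within the $\alpha$-fair family [11], where proportional fairness is exactly the critical case. The threshold cannot be seen in the limit taken in [1, 2, 3], where convergence holds on both sides of it. It is also distinct from the queue instability found in [8], since our users always have data.

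The forgetting proof compares two trajectories with their midpoint. This idea is borrowed from Gigli's uniqueness proof for gradient flows with a convex squared slope [12]. The quantity that decreases is the Jensen difference of Burbea and Rao [13].

## 2 The Model

There are $d$ users. A *channel* is a family $\mathcal Q(t)$ of nonempty, compact, convex and coordinate convex subsets of $[0,R]^d$ whose support functions

$$h_t(\lambda):=\max_{v\in\mathcal Q(t)}\lambda^Tv,\qquad \lambda\in\Re^d_+,$$

are measurable in $t$. No statistical assumption is made until Section 5. The set $\mathcal Q(t)$ may be the rate region of the current slot, or its average over fast fading at the users' current positions. It may also be one of the smaller regions that describe limited feedback in [1, Sections 5.2 and 5.3].

The utility is $U(w)=\sum_iU_i(w_i)$. We write $e^i$ for the $i$-th unit vector and $|\cdot|$ for the Euclidean norm. The following assumption is always in force.

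**A1.** Each $U_i$ is three times continuously differentiable on $(0,\infty)$, with $U_i'>0$ and $U_i''<0$. In addition, either

(a) every $U_i$ has these properties on $[0,\infty)$, or

(b) $U_i'(0+)=\infty$ for every $i$, throughputs start positive, and there is an $r>0$ with $re^i\in\mathcal Q(t)$ for all $i$ and $t$.

Case (a) includes $\log(w_0+w)$ with $w_0>0$, and allows outages. Case (b) includes the $\alpha$-fair utilities, defined by $u'(w)=w^{-\alpha}$ with $\alpha>0$. The letters $C$ and $c$ denote positive constants that depend only on $U$, $d$, $R$ and, in case (b), $r$. They may change from line to line.

## 3 The Algorithm and a Condition on the Utility

Let slots have length $\delta$, and let the channel be constant on each slot. The gradient algorithm with step size $\mu$, started from $W_0\in[0,R]^d$, is

$$V_k\in\arg\max_{v\in\mathcal Q(k\delta)}\nabla U(W_k)^Tv,\qquad W_{k+1}=W_k+\mu(V_k-W_k). \tag{1}$$

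Ties are broken arbitrarily. The *window* $\tau$ is defined by $1-\mu=e^{-\delta/\tau}$. The next definition covers both (1) and its limit as $\delta\to0$ with $\tau$ fixed.

An *$\varepsilon$-path with window $\tau$* is a locally absolutely continuous function $W$ from a time interval to $[0,R]^d$, positive in case (b), such that for almost every $t$

$$\tau\dot W(t)=V(t)-W(t),\qquad V(t)\in\mathcal Q(t),\qquad \lambda^TV(t)\ge(1-\varepsilon)h_t(\lambda), \tag{2}$$

where $\lambda=\nabla U(W(s))$ for some $s\in[t-\varepsilon\tau,t]$ in that interval. A $0$-path is called *exact*.

**Remark** The definition includes the following cases.

1. If $\mathcal Q$ is constant and strictly convex, the exact paths are the solutions of the differential equation of [1].
2. Holding $V(t)=V_k$ on slot $k$ turns a run of (1) into a $(\delta/\tau)$-path with $W(k\delta)=W_k$. Note that $\mu\le\delta/\tau\le2\mu$ for $\mu\le1/2$.
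3. A scheduler that serves one user at a time, and ranks users by rate estimates with relative error at most $\varepsilon/2$, satisfies the inequality in (2). This is the setting of [1, Section 5.4] with small errors.

The condition on the utility is the following.

**A2.** For each $i$, the function $U_i'(w)$ is convex and $wU_i'(w)$ is concave. Equivalently,

$$0\le-\frac{wU_i'''(w)}{U_i''(w)}\le2\qquad\text{for all }w>0 .$$

Economists call this ratio the relative prudence [14]. It equals $1+\alpha$ for the $\alpha$-fair utility and $2w/(w_0+w)$ for $\log(w_0+w)$.

**Theorem 3.1** *Let all users have the same utility $u$, satisfying A1. The following are equivalent, where (ii)–(iv) are required for every $d$ and every channel on $[0,\infty)$ allowed by A1.*

*(i) $u$ satisfies A2.*

*(ii) Any two exact paths $X,Y$ with the same window satisfy $|X(t)-Y(t)|\to0$.*

*(iii) If $X,Y$ are exact paths and $X$ has the longer window, then*

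$$\liminf_{t\to\infty}\frac1t\int_0^t\big[U(X(s))-U(Y(s))\big]ds\ge0 .$$

*(iv) If a permutation $\pi$ of the users preserves every $\mathcal Q(t)$, then along every exact path $t^{-1}\int_0^t(V_i-V_{\pi(i)})\,ds\to0$ for all $i$.*

Section 4 shows that (i) implies the other statements, and Section 7 proves the converses. The results of Sections 4–6 allow different users to have different utilities.

## 4 Analysis on an arbitrary channel

**Theorem 4.1** *Assume A1 and A2. There is an $\varepsilon_0>0$, depending only on $d$, $R$ and $r$, such that for $\varepsilon\le\varepsilon_0$ any two $\varepsilon$-paths $X,Y$ on $[0,t]$, with the same channel and the same window $\tau$, satisfy*

$$|X(t)-Y(t)|\le C\Big(\frac{\tau}{t}+\varepsilon^{1/3}\Big). \tag{3}$$

*If the upper inequality in A2 is strict for all $i$ and $w$, the right side can be replaced by $C(e^{-ct/\tau}+\varepsilon^{1/2})$.*

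In particular, for small $\mu$, two runs of (1) on the same sequence of regions are within $C(1/(\mu k)+\mu^{1/3})$ of each other after $k$ slots.

Put $m:=\min_i|U_i''(R)|$. Under A2 each $|U_i''|$ is nonincreasing, so $|U_i''|\ge m$ on $(0,R]$.

**Theorem 4.2** *Assume A1 and A2, and let $\varepsilon\le\varepsilon_0$. Let $X$ and $Y$ be $\varepsilon$-paths on $[0,\infty)$ for the same channel, with windows $\tau$ and $\sigma<\tau$ respectively. Then for $5\tau\le t_1<t_2$,*

$$\int_{t_1}^{t_2}\Big[U(Y)-U(X)+\frac m2|Y-X|^2\Big]dt\le\int_{t_1}^{t_2}\nabla U(X)^T(Y-X)\,dt\le\frac{C\tau}{\tau-\sigma}\big(\tau+\varepsilon(t_2-t_1)\big). \tag{4}$$

For exact paths, the cumulative advantage of the shorter window is therefore bounded, however long the interval and whatever the channel.

Both theorems rest on two lemmas about the function

$$g(w,v):=\nabla U(w)^T(v-w).$$

Along any path, $\tau\frac{d}{dt}U(W)=g(W,V)$.

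**Lemma 4.1** *Under A1 there are $\varepsilon_0>0$ and a box $B=[b,R]^d$, with $b=0$ in case (a) and $b>0$ in case (b), with the following property. Every $\varepsilon$-path with $\varepsilon\le\varepsilon_0$ that starts at time $0$ lies in $B$ for $t\ge4\tau$, and for almost every $t\ge5\tau$*

$$\max_{v\in\mathcal Q(t)}g(W(t),v)\le\tau\frac{d}{dt}U(W(t))+C\varepsilon . \tag{5}$$

**Proof:** Rescale time so that $\tau=1$. Each $W_j$ is $R$-Lipschitz and satisfies $\dot W_j\ge-W_j$. In case (a) the first claim is trivial, and we take $\varepsilon_0=1/2$.

In case (b) put $\beta=r/(16d)$, $\kappa=r/(4dR)$ and $\varepsilon_0=\beta/R\le1/16$. Choose $b_1\in(0,\beta]$ so small that

$$\kappa\min_iU_i'(2b_1)\ge\max_jU_j'(\beta).$$

Consider a time $t$ at which (2) holds and $\min_iW_i(t)\le b_1$. Let $s$ and $\lambda$ be as in (2), and let $\lambda^*=\max_i\lambda_i$. Since $W(s)\le2W(t)$, we have $\lambda^*\ge\min_iU_i'(2b_1)$.

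By (2), $\lambda^TV(t)\ge r\lambda^*/2$. The users with $\lambda_j<\kappa\lambda^*$ contribute at most $r\lambda^*/4$ to this sum, so the remaining users receive a total rate of at least $r/4$. Each of them has $\lambda_j\ge U_j'(\beta)$. Hence $W_j(s)\le\beta$ and $W_j(t)\le2\beta$ for these users.

It follows that $D:=\sum_j(3\beta-W_j)^+$ satisfies

$$\dot D\le-r/4+3d\beta=-r/16$$

at almost every time at which $\min_iW_i\le b_1$. As $0\le D\le3r/16$, every interval of length $4$ contains a time at which $\min_iW_i>b_1$. Thus $W_i(t)\ge b:=e^{-4}b_1$ for all $i$ and all $t\ge4$.

In both cases, for $t\ge5$ the points $W(s)$ and $W(t)$ lie in $B$, where $\nabla U$ is bounded and Lipschitz. So $|\lambda-\nabla U(W(t))|\le C\varepsilon$. Since $h_t$ is $R\sqrt d$-Lipschitz, (2) gives $\nabla U(W(t))^TV(t)\ge h_t(\nabla U(W(t)))-C\varepsilon$, which is (5). ∎

**Lemma 4.2** *Under A2, $g(\cdot,v)$ is convex on $B$ for every $v\in[0,R]^d$. Moreover, for $x,y\in B$,*

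$$g\Big(\frac{x+y}2,v\Big)\le\frac{g(x,v)+g(y,v)}2-\frac m{4R}\sum_iv_i(x_i-y_i)^2 . \tag{6}$$

**Proof:** The function $g(\cdot,v)$ is a sum of functions of one coordinate each, and

$$\frac{\partial^2g}{\partial w_i^2}=v_iU_i'''(w_i)-\big(w_iU_i'''(w_i)+2U_i''(w_i)\big). \tag{7}$$

This is affine in $v_i$. By A2 it is nonnegative at $v_i=0$ and nondecreasing in $v_i$. At $v_i=w_i$ it equals $2|U_i''(w_i)|$, so at $v_i=R$ it is at least $2m$. Hence it is at least $2mv_i/R$ for $0\le v_i\le R$, and (6) follows. ∎

**Proof of Theorem 4.1:** Take $\tau=1$. Let $V,V'$ be the rates along $X,Y$, and put

$$M=\frac{X+Y}2,\quad \bar V=\frac{V+V'}2,\quad Z=X-Y,\quad J=U(M)-\frac{U(X)+U(Y)}2 .$$

Then $\frac d{dt}U(M)=g(M,\bar V)$, and $\bar V(t)\in\mathcal Q(t)$ by convexity. Apply (6) with $v=\bar V$, and then apply (5) to each of $X$ and $Y$. For almost every $t\ge5$ this gives

$$\dot J\le C\varepsilon-\frac m{4R}\sum_i\bar V_iZ_i^2 . \tag{8}$$

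The dissipation in (8) involves only the users being served. To account for the others, use $\dot Z=V-V'-Z$ and $|V_i-V_i'|\le2\bar V_i$ to get

$$\frac d{dt}|Z_i|^3\le6\bar V_iZ_i^2-3|Z_i|^3 .$$

Therefore $\Phi:=J+\frac m{24R}\sum_i|Z_i|^3$ satisfies

$$\dot\Phi\le C\varepsilon-\frac m{8R}\sum_i|Z_i|^3 .$$

On $B$ we have $\frac m8|Z|^2\le\Phi\le C|Z|^2$. Also $\sum_i|Z_i|^3\ge d^{-1/2}|Z|^3$. Thus $\dot\Phi\le C\varepsilon-c\Phi^{3/2}$. With these values of $C$ and $c$, the function

$$(C\varepsilon/c)^{2/3}+\frac4{c^2(t-5)^2}$$

satisfies the reverse differential inequality and tends to infinity as $t\downarrow5$. It therefore dominates $\Phi$. This proves (3) for $t\ge6$, and for $t\le6$ the bound is trivial.

If the upper inequality in A2 is strict, then by compactness (7) is at least some $c>0$ on $B$, for all $v\ge0$. In place of (8) we obtain $\dot J\le C\varepsilon-c|Z|^2$. Since $J$ is comparable to $|Z|^2$, Gronwall's inequality gives the second bound. ∎

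**Proof of Theorem 4.2:** The first inequality in (4) is strong concavity. For the second, let $V,V'$ be the rates along $X,Y$, and put

$$K=\nabla U(X)^T(Y-X),\qquad S=\sum_iU_i''(X_i)(V_i-X_i)(Y_i-X_i).$$

Differentiating $K$ gives

$$\sigma\tau\dot K=\sigma S+\tau\big(g(X,V')-K\big)-\sigma\tau\frac d{dt}U(X). \tag{9}$$

The derivative of $g(\cdot,V)$ at $X$ in the direction $Y-X$ is $S-K$. Convexity of $g(\cdot,V)$, followed by (5) for the path $Y$, gives

$$S-K\le g(Y,V)-g(X,V)\le\sigma\frac d{dt}U(Y)-\tau\frac d{dt}U(X)+C\varepsilon .$$

By (5) for the path $X$, we also have $g(X,V')\le\tau\frac d{dt}U(X)+C\varepsilon$. Substituting both bounds in (9) yields

$$(\tau-\sigma)K\le\frac d{dt}\Big[\sigma^2U(Y)+(\tau^2-2\sigma\tau)U(X)-\sigma\tau K\Big]+C\tau\varepsilon .$$

On $B$ the expression in square brackets is at most $C\tau^2$ in absolute value. Integrating gives (4). ∎

With $\varepsilon=0$, these theorems show that (i) implies (ii) and (iii) in Theorem 3.1. Statement (iv) follows from (ii), because permuting an exact path by $\pi$ gives another exact path, and $\int_0^tV=\int_0^tW+\tau(W(t)-W(0))$.

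## 5 The steady state

In this section channels are defined for all $t\in\Re$ and share the constants $R$ and $r$. We write $\mathcal Q^n\to\mathcal Q$ if

$$\int_{t_1}^{t_2}h^n_t(\lambda)\,dt\to\int_{t_1}^{t_2}h_t(\lambda)\,dt\qquad\text{for all }t_1<t_2\text{ and }\lambda\ge0. \tag{10}$$

By equicontinuity it is enough to check rational $t_1,t_2,\lambda$. So (10) is convergence in a separable metric space, once channels that agree almost everywhere are identified.

**Theorem 5.1** *Assume A1 and A2. For every channel $\mathcal Q$ and window $\tau$ there is exactly one exact path $W^\tau_{\mathcal Q}$ defined on all of $\Re$. Its value at time $t$ depends only on the channel up to time $t$, and is continuous in $\mathcal Q$. For $\varepsilon\le\varepsilon_0$, every $\varepsilon$-path with window $\tau$ started at time $0$ is within $C(\tau/t+\varepsilon^{1/3})$ of $W^\tau_{\mathcal Q}(t)$ at time $t$.*

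We need one compactness lemma.

**Lemma 5.1** *Let $\mathcal Q^n\to\mathcal Q$ and $\varepsilon_n\to0$. Let $W^n$ be an $\varepsilon_n$-path for $\mathcal Q^n$ on $[-n,\infty)$ with window $\tau$. Then every subsequence has a further subsequence that converges locally uniformly to an exact path for $\mathcal Q$ on $\Re$.*

**Proof:** The paths are uniformly bounded and uniformly Lipschitz. Along a further subsequence they converge locally uniformly to a Lipschitz function $W$, which takes values in $B$ by Lemma 4.1. Put $V=W+\tau\dot W$.

On each bounded interval $\int V^n\to\int V$. Hence $\int V\ge0$, and $\lambda^T\int V\le\int h_t(\lambda)dt$ for $\lambda\ge0$. So for almost every $t$ we have $V(t)\ge0$ and $\lambda^TV(t)\le h_t(\lambda)$ for all rational $\lambda\ge0$. As $\mathcal Q(t)$ is closed, convex and coordinate convex, this means that $V(t)\in\mathcal Q(t)$.

All the support functions are $R\sqrt d$-Lipschitz. Approximating $\nabla U(W)$ uniformly by step functions and using (10), we get

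$$\int h^n_t(\nabla U(W^n))\,dt\to\int h_t(\nabla U(W))\,dt .$$

Now integrate (5) over a bounded interval and pass to the limit. The result is

$$\int h_t(\nabla U(W))\,dt\le\int\nabla U(W)^TV\,dt .$$

The integrands satisfy the opposite inequality because $V(t)\in\mathcal Q(t)$. They are therefore equal almost everywhere, and $W$ is exact. ∎

**Proof of Theorem 5.1:** Start at $(R,\dots,R)$ at time $-n$. Freeze the gradient on successive intervals of length $\tau/n$, and use a measurable selection of the maximizers over $\mathcal Q(t)$. This produces a $(1/n)$-path, so Lemma 5.1 with $\mathcal Q^n=\mathcal Q$ gives existence.

Two exact paths on $(-\infty,t]$ agree at $t$, by (3) with the starting time sent to $-\infty$. This gives uniqueness and dependence on the past only. Continuity follows from Lemma 5.1 and uniqueness. The last claim is (3). ∎

Now let the channel be a jointly measurable, stationary and ergodic process. Let $\bar{\mathcal Q}$ be the averaged region, whose support function is $Eh_0$. By Theorem 5.1, $W^\tau:=W^\tau_{\mathcal Q}$ is a measurable function of the channel that commutes with time shifts. It is therefore stationary and ergodic. Almost surely, every exact path has long-run throughput $EW^\tau(0)$ and long-run utility

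$$\Psi(\tau):=EU(W^\tau(0)).$$

Speeding up the channel by a factor $a$ is equivalent to lengthening the window by that factor, since

$$W^\tau_{\mathcal Q(a\,\cdot)}(t)=W^{a\tau}_{\mathcal Q}(at). \tag{11}$$

**Theorem 5.2** *Assume A1 and A2, and let the channel be stationary and ergodic. Then $\Psi$ is continuous, and for $\sigma<\tau$*

$$\Psi(\tau)-\Psi(\sigma)\ge\frac m2E|W^\tau(0)-W^\sigma(0)|^2 .$$

*Moreover,*

$$\lim_{\tau\to0}\Psi(\tau)=E\max_{v\in\mathcal Q(0)}U(v),\qquad\lim_{\tau\to\infty}\Psi(\tau)=\max_{w\in\bar{\mathcal Q}}U(w).$$

**Proof:** Apply (4) to $X=W^\tau$ and $Y=W^\sigma$ with $\varepsilon=0$. Take expectations, divide by $t_2-t_1$ and let $t_2\to\infty$. This gives the inequality.

By (11), $W^\tau(0)$ is the steady state at time $0$ of the channel $\mathcal Q(\tau\,\cdot)$ with window $1$. That channel depends continuously on $\tau$ in the sense of (10). As $\tau\to\infty$ it converges almost surely to the constant channel $\bar{\mathcal Q}$, by the ergodic theorem. As $\tau\to0$ it converges almost surely to the constant channel $\mathcal Q(0)$. Indeed, by stationarity and Fubini's theorem, $0$ is almost surely a Lebesgue point of $t\mapsto h_t(\lambda)$ for every rational $\lambda$.

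On a constant channel the maximizer of $U$, which is positive in case (b), is a constant exact path by the first-order optimality condition. It is therefore the steady state. The remaining claims follow from the continuity in Theorem 5.1 and bounded convergence. ∎

**Remark** Faster mobility thus never lowers the mean utility, and this needs no Markov, reversibility or independence assumption. For proportional fairness, the middle term of (4) gives the stronger statement

$$E\sum_i\frac{W_i^\sigma(0)-W_i^\tau(0)}{W^\tau_i(0)}\le0\qquad(\sigma<\tau).$$

So each steady state satisfies, in the mean, the defining inequality of proportional fairness against the steady state of every shorter window.

## 6 Analysis of the algorithm with fast fading and mobility

We now combine the fading model of [1] with a slow environment. Let $\{\eta_k\}_{k\in\mathbb Z}$ be stationary and ergodic with marginal $\gamma$. Let $\{\zeta(t)\}_{t\in\Re}$ be a stationary ergodic process on a finite set, with finitely many jumps in bounded intervals. Slot $k$ has the region $\mathcal R(\zeta(k\delta),\eta_k)$. These regions are measurable in $\eta$ and satisfy the assumptions of Section 2 with common constants. Let $\mathcal Q(t)$ be the $\gamma$-average of $\mathcal R(\zeta(t),\cdot)$.

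**Theorem 6.1** *Assume A1 and A2. Fix $\tau$ and run (1) on the regions $\mathcal R(\zeta(k\delta),\eta_k)$ with $\mu=1-e^{-\delta/\tau}$. For any initial state and any tie-breaking rule,*

$$\lim_{\delta\to0}\limsup_{k\to\infty}E\big|W_k-W^\tau_{\mathcal Q}(k\delta)\big|=0,\qquad\lim_{\delta\to0}\limsup_{n\to\infty}E\Big|\frac1n\sum_{k=0}^{n-1}V_k-EW^\tau_{\mathcal Q}(0)\Big|=0 .$$

**Proof:** Let $\mathcal Q^\delta$ be the slotted channel. The run is a $(\delta/\tau)$-path for $\mathcal Q^\delta$. By Theorem 5.1, the first claim will follow if, for any $\delta_n\to0$ and any times $s_n$,

$$W^\tau_{\mathcal Q^{\delta_n}}(s_n)-W^\tau_{\mathcal Q}(s_n)\to0\quad\text{in probability}. \tag{12}$$

Fix $t_1<t_2$ and $\lambda$. Split $[s_n+t_1,s_n+t_2]$ at the jumps of $\zeta$. The law of the number of pieces does not depend on $n$.

For each state $z$, form the partial sums of the centred support functions of $\mathcal R(z,\eta_k)$ at $\lambda$, over the slots that meet this interval. Let $A_n$ be the largest absolute value among these sums. There are $O(1/\delta_n)$ such slots, so $\delta_nA_n\to0$ in probability by stationarity and the ergodic theorem. On each piece, the integrals of the support functions of $\mathcal Q^{\delta_n}$ and $\mathcal Q$ differ by at most $2\delta_nA_n+C|\lambda|\delta_n$.

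Hence the distance between $\mathcal Q^{\delta_n}(s_n+\cdot)$ and $\mathcal Q(s_n+\cdot)$ tends to zero in probability. The second channel has the law of $\mathcal Q$, so the pair converges in law to $(\mathcal Q,\mathcal Q)$. Theorem 5.1 and the continuous mapping theorem give (12).

For the second claim, note that $\sum_{k<n}V_k=\sum_{k<n}W_k+(W_n-W_0)/\mu$. Now use the first claim, the Lipschitz continuity of $W^\tau_{\mathcal Q}$ and the ergodic theorem. ∎

## 7 Utilities that violate A2

From now on all users have the same utility $u$, and the window is $1$ unless stated otherwise.

The examples of this section and of Section 8.1 use the following construction. Take pairs $(x_j,y_j)$ of positive Lipschitz functions with $x_j+\dot x_j\ge0$ and $y_j+\dot y_j\ge0$, and assign two users to each pair. Let $X$ list the pairs as $(x_j,y_j)$, and let $Y$ list them as $(y_j,x_j)$. Put $V^X=X+\dot X$ and $V^Y=Y+\dot Y$. Then

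$$\nabla U(X)^T(V^X-V^Y)=\nabla U(Y)^T(V^Y-V^X)=\sum_j\psi_j, \tag{13}$$

where

$$\psi_j:=\big(u'(x_j)-u'(y_j)\big)\big(x_j+\dot x_j-y_j-\dot y_j\big).$$

The region *generated* by some vectors is the smallest convex, coordinate convex set containing them. If (13) is nonnegative, then both $X$ and $Y$ are exact paths for the channel generated by $V^X(t)$ and $V^Y(t)$.

**Theorem 7.1** *Let $u$ satisfy A1 but not A2, and let $H>1$.*

*(a) For some $d$ there is a periodic channel with two locally attracting periodic exact paths, and with a symmetry that exchanges users 1 and 2. These users receive the constant rates $(H,1)$ on one path and $(1,H)$ on the other. For all sufficiently short slots, the algorithm (1) also has runs that give them these rates forever.*

*(b) For some $d$ there is a periodic channel on which statement (iii) of Theorem 3.1 fails.*

**Proof:** Put $A=-u''$ and $p(w)=-wA'(w)/A(w)$, so that $p$ is the ratio in A2. Choose $w_0>0$ with $p(w_0)\notin[0,2]$. There is an $a>-1$ with $1+ap(w_0)/2<0$. If $p(w_0)>2$ take $a$ near $-1$, and if $p(w_0)<0$ take $a$ large.

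Choose a smooth $1$-periodic function $f>-1$ with mean zero and $f(0)=a$. Put $w(t)=w_0\exp\int_0^tf$. Then $w$ is periodic, $w+\dot w>0$, and

$$k(t):=A(w)-\frac12\frac d{dt}A(w)=A(w)\Big(1+\frac12p(w)f\Big)$$

is negative near $t=0$. Let $z$ be a nonzero smooth $1$-periodic function supported where $k<0$. Put $x=w+\theta z$ and $y=w-\theta z$. For small $\theta>0$ the functions $x$, $y$, $x+\dot x$ and $y+\dot y$ are positive. By Taylor's theorem and integration by parts, the function $\psi$ of this pair satisfies

$$\int_0^1\psi\,dt=-4\theta^2\int_0^1A(w)z(z+\dot z)\,dt+O(\theta^3)=-4\theta^2\int_0^1kz^2dt+O(\theta^3).$$

Fix $\theta$ so small that this is positive.

Let pair $0$, made up of users 1 and 2, be the constant pair $(H,1)$. For $j=1,\dots,N$ let pair $j$ be $(x(t+j/N),y(t+j/N))$. The Riemann sums $N^{-1}\sum_{j=1}^N\psi(t+j/N)$ converge uniformly in $t$ to $\int_0^1\psi>0$, while $\psi_0$ is a constant. So for large $N$ the sum (13) is at least $1$ at all times.

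Let $\mathcal Q(t)$ be generated by $V^X(t)$ and $V^Y(t)$. The coordinates of these vectors are bounded away from zero, so the floor in A1(b) holds. The channel is preserved by swapping the two users of every pair at once, and $X$ and $Y$ are exact paths.

By uniform continuity there is a $\kappa>0$ such that $V^X(t)$ is the unique maximizer at every state within $\kappa$ of $X(t)$. In that neighbourhood an exact path satisfies $\frac d{dt}(W-X)=-(W-X)$, so $X$ is locally attracting. If $V^X$ is sampled at the start of each slot and held, the solution of $\dot W=V-W$ from $X(0)$ stays within $O(\delta)$ of $X$. By induction, for small $\delta$ the algorithm (1) started at $X(0)$ chooses $V^X(k\delta)$ in every slot. The same arguments apply to $Y$. This proves (a).

For (b), change pair $0$ so that it is $(H,H)$ in $X$ and $(1,1)$ in $Y$. Each of the two inner products in (13) is now a constant plus $\sum_{j\ge1}\psi_j$, so both are still at least $1$ for large $N$. At all times

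$$U(X)-U(Y)=2\big(u(H)-u(1)\big)>0 .$$

The solution of $\tau\dot W=V^Y-W$ from $Y(0)$ stays within $|\tau-1|\sup|\dot Y|$ of $Y$. For $\tau$ slightly above $1$ it is therefore an exact path with window $\tau$, and its utility stays a fixed amount below that of $X$. ∎

Part (a) contradicts statements (ii) and (iv), and part (b) contradicts (iii). This completes the proof of Theorem 3.1.

## 8 The $\alpha$-fair schedulers

For $\alpha<1$ the upper inequality in A2 is strict, and Theorem 4.1 gives exponential forgetting. We now examine the other two cases.

### 8.1 Proportional fairness

**Proposition 8.1** *Let $u=\log$, $d=6$, $R=2$ and $r=1/12$. Both terms in (3) have the best possible order. On one channel, two exact paths satisfy $|X(t)-Y(t)|\ge c/(1+t)$ for all $t\ge0$. For every small $\varepsilon$, there is a channel on which two $\varepsilon$-paths stay at least $c\varepsilon^{1/3}$ apart.*

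**Proof:** Let $\xi_1$ have period $3$, with $\xi_1=0$ on $[0,1]$ and $\xi_1(t)=\sin(\pi(t-1)/2)$ on $[1,3]$. Put $\xi_j(t)=\xi_1(t-j+1)$ for $j=2,3$. Then $\sum_j\xi_j^2=1$, and $\xi_j$ vanishes on $I_j:=[j-1,j)+3\mathbb Z$.

Let $\theta(t)$ be either $1/(4(1+t))$ or a constant in $(0,1/4]$. Put $\ell_j=\theta\xi_j$, so that $|\dot\ell_j|\le3\theta<1$.

Start pair $j$ at $(x_j,y_j)=(e^{\ell_j(0)},1)$. On $I_j$ give both of its users rate $1$. Off $I_j$ give them the rates $(\dot\ell_j)^+x_j$ and $(\dot\ell_j)^-y_j$ respectively. Then $x_j/y_j=e^{\ell_j}$ at all times. Each throughput moves towards $1$ for one time unit and then decreases for two, by a factor of at most $e^2$. Since $(1-e^{-1})e^{-2}>1/12$, all throughputs stay in $[1/12,2]$. In particular $|X-Y|\ge\theta/12$.

Off $I_j$, the bound $e^\ell\le1+\ell+\ell^2$ for $|\ell|\le1$ gives

$$\psi_j=(\dot\ell_j)^+(1-e^{\ell_j})+(\dot\ell_j)^-(1-e^{-\ell_j})\ge-\ell_j\dot\ell_j-\ell_j^2|\dot\ell_j| .$$

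On $I_j$ both $\psi_j$ and the right side vanish. Summing over $j$,

$$\sum_j\psi_j\ge-\theta\dot\theta-3\theta^3 .$$

Let $\mathcal Q(t)$ be generated by $V^X(t)$, $V^Y(t)$ and the vectors $e^i/12$. Some pair is always served at rate $1$, so $\nabla U(X)^TV^X\ge1\ge\nabla U(X)^Te^i/12$, and likewise for $Y$.

For $\theta=1/(4(1+t))$ we have $-\theta\dot\theta=4\theta^3$, so $X$ and $Y$ are exact. For constant $\theta$ they are $\varepsilon$-paths with $\varepsilon=3\theta^3$. ∎

### 8.2 Beyond proportional fairness

Theorem 7.1 may need many users. For $\alpha>1$ four are enough, and with more users the scheduler can be made to carry out computations.

**Theorem 8.2** *Fix $\alpha>1$ and $H>1$.*

*(a) There is a periodic four-user channel, generated by rate vectors that serve at most two users each, with the following property. Two users that are exchanged by a symmetry of the channel receive long-run throughputs in a ratio of at least $H$, and the initial state decides which of them is favoured.*

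*(b) Given a periodic channel and an initial state, it is PSPACE-hard to approximate a specified user's long-run throughput within a factor $H$. This holds for a family of channels specified by bounded-degree graphs, with fixed period, $R$ and $r$, on which the maximization in (1) takes linearly many operations.*

*Both statements hold for exact paths, and for (1) with $\delta=1/n$ and $\mu=1-e^{-1/n}$ for every integer $n\ge1$.*

**Proof:** We first show that the scheduler can simulate a network of majority gates.

*The network.* Take a directed bipartite graph with node classes $0$ and $1$. Every node has in-degree $1$ or $3$ and out-degree at most $3$. Each edge $e$ has a fixed sign $\chi_e=\pm1$ and carries a value $\pm1$. In round $j=0,1,\dots$ the nodes of class $j\bmod2$ are active. An active node computes the majority $s$ of its incoming values and writes $\chi_es$ on each outgoing edge $e$.

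*The channel.* Each edge $e$ has two users, $(e,+)$ and $(e,-)$. Let $L$ be a large integer, and put $\rho=L^{-2}$ and $\nu=\rho^2e^{-L}$. A round lasts $L+1$ time units.

1. During the first unit, each active node has two options $s=\pm1$. Option $s$ gives rate $1$ to $(e,\chi_es)$ for each outgoing edge $e$. It also gives rate $\nu$ to $(f,-s)$ for each incoming edge $f$.
2. During the remaining $L$ units, both users of every edge entering an active node get rate $\rho$.

The region is generated by the rate vectors of the current phase, with all combinations of options allowed, together with the vectors $re^i$. The number $r$ is chosen below. Every edge meets exactly one active node, so the maximization over options splits over the nodes.

If an edge $e$ has value $s$, call $(e,s)$ its rich user and $(e,-s)$ its poor user. On edges entering class $0$, start the rich user at $e^{-L-1}$ and the poor user at $\rho e^{-L-1}$. Start all other users at $\rho$.

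*The simulation.* Consider the schedule in which every active node takes the majority option. We check that along it this choice is the unique maximizer. All error terms refer to $L\to\infty$ and are uniform over graphs and rounds.

When an edge is about to be written, both of its users have throughput $\rho+O(e^{-L})=\rho(1+o(1))$. Both stay above $\rho/3$ while it is written. The outgoing edges of a node therefore contribute at most $3(3/\rho)^\alpha$ to the weighted rate of either option.

The edge is read in the next round. At time $t\in[0,1]$ of that round, put $q=\rho e^{-L-1-t}$. Since $\nu=o(q)$, the poor user has throughput $q(1+o(1))$. The rich user has throughput at least $q/\rho$. Their weights are thus $q^{-\alpha}(1+o(1))$ and $o(q^{-\alpha})$.

Option $s$ serves the poor user on exactly those incoming edges whose value is $s$. So the incoming edges favour the majority option by at least

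$$\nu q^{-\alpha}(1-o(1))\ge\rho^{-\alpha}L^{-4}e^{(\alpha-1)L}(1-o(1)).$$

Because $\alpha>1$, this exceeds $3(3/\rho)^\alpha$ for large $L$. Fix such an $L$ with $L>2H^2$.

All weights lie between $1$ and a constant $\Lambda$ depending only on $L$ and $\alpha$. The prescribed rate vector has weighted rate at least $\nu$. If we take $r<\nu/\Lambda$, no vector $re^i$ is ever optimal. The schedule is therefore an exact path.

Its decisions have a uniform strict margin. Hence it is the only exact path from its initial state, and the decisions are unchanged if $\nu$ and the initial throughputs are rounded to nearby rationals. Its rates are constant between consecutive integers, so it is also the run of (1) with $\delta=1/n$.

A user that is eventually always rich has long-run throughput at least $1/(2L+2)$. A user that is eventually always poor has at most $(\nu+\rho L)/(2L+2)$. The ratio of these bounds is at least $L/2>H^2$.

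*Part (a).* Take two nodes joined by one positive edge in each direction. The initial value, $+1$ or $-1$, persists forever. Exchanging the two users on both edges is a symmetry of the channel.

*Part (b).* We use the standard simulation of a machine by an iterated circuit; see [15] for hardness results on majority networks. Take a halting polynomial-space machine for a PSPACE-complete language. One step of the machine is computed by a Boolean circuit of polynomial size. Arrange that halting configurations are fixed, and that a configuration includes an acceptance bit and a constant bit.

A negation is a negative edge. An AND or OR gate is a majority gate with one constant input. By adding copy nodes, make the circuit layered, of even depth and of fan-out at most $3$. Then feed its outputs back to its inputs. The parity of the layers gives the two node classes.

Initialize the edges entering every even layer with the values they take when the circuit is evaluated on the initial configuration. Each such set of values advances one layer per round, independently of the others, and follows the computation of the machine. An edge that carries the acceptance bit from the outputs to the inputs is therefore eventually constant. Its user $(e,+)$ is eventually always rich if the machine accepts, and eventually always poor otherwise. An approximation within a factor $H$ separates the two cases. ∎

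**Remark** For fixed $\alpha\le1$, $r$ and $R$, the constants in Section 4 are polynomial in $d$. The steady state on a periodic channel is periodic, by uniqueness. So for $\alpha\le1$, on the same family of channels, polynomially many sufficiently short slots of (1) determine the long-run throughputs of exact paths to any inverse polynomial accuracy.

## 9 Conclusions

Within the class A1, we have identified the utilities for which gradient scheduling forgets its initial state on every channel. They are those with $u'$ convex and $wu'(w)$ concave. For these utilities each stationary ergodic channel has one steady state, and the optimum found in [1] is the upper end of a monotone curve indexed by the window or by the speed of mobility. Proportional fairness is the last $\alpha$-fair rule in this class. A larger $\alpha$, although meant to be fairer, can lock symmetric users into arbitrarily unequal service.

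We do not claim that the steady state maximizes $EU(W)$ among all schedulers at a finite window. The counterexamples are constructed channels that serve at least two users at a time. Whether A2 can be weakened for schedulers that serve only one user at a time is not settled here.

## References

[1] R. Agrawal and V. Subramanian, "Optimality of certain channel aware scheduling policies," in *Proceedings of the 40th Allerton Conference on Communication, Control, and Computing*, 2002.

[2] H. J. Kushner and P. A. Whiting, "Convergence of proportional-fair sharing algorithms under general conditions," *IEEE Transactions on Wireless Communications*, Vol. 3, No. 4, 2004.

[3] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation," *Operations Research*, Vol. 53, No. 1, 2005.

[4] M. J. Neely, "Convergence and adaptation for utility optimal opportunistic scheduling," *IEEE/ACM Transactions on Networking*, Vol. 27, No. 3, 2019.

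[5] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," in *Proceedings of the IEEE Conference on Decision and Control*, 2010.

[6] P. Viswanath, D. N. C. Tse, and R. Laroia, "Opportunistic beamforming using dumb antennas," *IEEE Transactions on Information Theory*, Vol. 48, No. 6, 2002.

[7] T. Bonald, S. Borst, and A. Proutière, "How mobility impacts the flow-level performance of wireless data systems," in *Proceedings of IEEE Infocom*, 2004.

[8] M. Andrews, "Instability of the proportional fair scheduling algorithm for HDR," *IEEE Transactions on Wireless Communications*, Vol. 3, No. 5, 2004.

[9] Z. Yang, L. Liao, Y. Gao, and C. Kroer, "Online fair allocation with best-of-many-worlds guarantees," arXiv:2408.02403.

[10] Z. Yang, R. Kumar, and C. Kroer, "Online generalized-mean welfare maximization: Achieving near-optimal regret from samples," arXiv:2602.10469, 2026.

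[11] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Transactions on Networking*, Vol. 8, No. 5, 2000.

[12] N. Gigli, "On the heat flow on metric measure spaces: existence, uniqueness and stability," *Calculus of Variations and Partial Differential Equations*, Vol. 39, 2010.

[13] J. Burbea and C. R. Rao, "On the convexity of some divergence measures based on entropy functions," *IEEE Transactions on Information Theory*, Vol. 28, No. 3, 1982.

[14] M. S. Kimball, "Precautionary saving in the small and in the large," *Econometrica*, Vol. 58, No. 1, 1990.

[15] E. Goles, P. Montealegre, V. Salo, and I. Törmä, "PSPACE-completeness of majority automata networks," *Theoretical Computer Science*, Vol. 609, 2016.
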